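# Self-acceleration of a gradient descent method at singular zeros with a rank-one Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Hao's gradient descent (GD) method for an analytic system of equations near a zero where the Jacobian drops to rank one. We prove that the method can accelerate itself, at a rate governed by a ratio $b$ of second derivatives. In any dimension, under a nondegeneracy condition on the quadratic terms, there is an open set of initial guesses for which the error is asymptotic to $Ck^{-1/(2b)}$ if $0<b<1$, is a stretched exponential if $b=0$, and decays linearly if $b$ is negative and small. For double roots in the plane we classify almost every nearby initial guess, under an explicit extra condition when $b\le0$. In particular, on an open class of planar double roots the unmodified method converges R-linearly from almost every nearby initial guess.

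*Keywords:* Gradient descent method; Singular solutions; Convergence rates

## 1. Introduction

Singular solutions of nonlinear systems occur at turning points, at tangential intersections and in overparameterized models. At a simple singular zero, Newton's method converges linearly from suitable initial guesses [1,2], but it requires a linear solver. Gradient methods do not, but the sum of squares grows only quartically along the kernel, and a constant stepsize generally leaves an error of order $k^{-1/2}$ after $k$ steps. Several remedies have been found recently. Davis, Drusvyatskiy and Jiang [3] interlace short steps with Polyak steps and reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations under quartic growth. A switching rule gives the same bound for convex objectives [4], and Adam can converge linearly on degenerate monomials [5]. These methods all use a schedule, tuned parameters or memory.

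In contrast, the GD method of Hao [6] has an explicit stepsize with no parameters and no memory. The same stepsize is used for ill-posed problems [7]. The analysis in [6] assumes that the Jacobian has constant rank near the zero, and gives quadratic convergence when that rank is one. What happens if the rank is one *at* the zero but larger nearby? Since the stepsize imitates an exact line search, one expects the rate $k^{-1/2}$. In this paper, we show that the method can be much faster. Consider the systems

$$F(x,y)=\big(x,\ \tfrac12(y^2+bx^2)\big)^T=0,\tag{1}$$

which all define the same double root. For almost every small initial guess the error behaves as follows (Section 4.1).

| $b\ge1$ | $0<b<1$ | $b=0$ | $-1\le b<0$ |
|---|---|---|---|
| $k^{-1/2+o(1)}$ | $(C+o(1))\,k^{-1/(2b)}$ | $e^{-(1+o(1))\sqrt{k/2}}$ | $O(\varrho^k)$, $\varrho<1$ |

Our class of problems is narrower than that of [3], but in the linear regime one logarithm is saved and nothing needs tuning. To our knowledge these rates are new. The proofs use several known ideas: steepest descent zigzags between two directions [8], perturbing its stepsize can speed it up [9], blowing up a degenerate fixed point reveals power laws [10], and an almost everywhere nonsingular iteration pulls null sets back to null sets (see, e.g., [11]).

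## 2. The problem setup and the two-step map

Let $F:\mathbb R^n\to\mathbb R^m$ be real analytic, with $n,m\ge2$ and Jacobian $J$. The GD method of [6] is

$$z_{k+1}=z_k-\eta g,\qquad g=J^TF,\qquad \eta=\frac{|g|^2}{|Jg|^2},\tag{2}$$

where $F$ and $J$ are evaluated at $z_k$ and $|\cdot|$ is the Euclidean norm. One and two primes will denote values after one and two steps.

The method commutes with similarities of $\mathbb R^n$. It is unchanged when $F$ is multiplied by an orthogonal matrix or a nonzero constant. At a zero where $J$ has rank one, we may therefore take the zero to be the origin, write $z=(x,y)\in\mathbb R\times\mathbb R^{n-1}$ and $F=(F_1,G)$, and assume

$$F_1=x+O(|z|^2),\qquad G=\tfrac12Q(y,y)+xNy+\tfrac12x^2h+O(|z|^3).\tag{3}$$

Here $Q$ is symmetric and bilinear, $N$ is a matrix and $h$ is a vector.

Put $\phi(y)=\frac18|Q(y,y)|^2$. A unit vector $\theta_*$ is a *valley direction* if $Q_*=Q(\theta_*,\theta_*)\ne0$ and $\theta_*$ is a nondegenerate local minimizer of $\phi$ on the unit sphere. For $n=2$ this only requires $Q\neq0$. We define

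$$b=\frac{Q_*\cdot h}{|Q_*|^2},\quad c=\frac{Q_*\cdot N\theta_*}{|Q_*|^2},\quad a_1=\frac{\partial_x^2F_1(0)}{|Q_*|},\quad a_2=\frac{\partial_{\theta_*}^2F_1(0)}{|Q_*|},\quad \kappa=a_1+a_2.\tag{4}$$

Replacing $F(z)$ by $F(\mu z)/\mu$ with $\mu>0$ preserves these numbers, so we assume $|Q_*|=1$. Then $\nabla\phi(\theta_*)=\frac12\theta_*$ and $\nabla^2\phi(\theta_*)\theta_*=\frac32\theta_*$, and $L=\nabla^2\phi(\theta_*)-\frac12\mathrm{Id}$ is positive definite on $\theta_*^\perp$. We also need four rational functions of one variable $w$:

$$\vartheta=\frac{2+w^2}{2+2w^2},\qquad s=w-\frac{w^4(w+a_2)}{(2+w^2)^2},\qquad D=1+\frac b2s^2+\frac{a_1}4s^3,\qquad \Psi=\frac sD.\tag{5}$$

### 2.1. Which coordinates resolve the singularity?

Near the origin the largest singular value $\Sigma$ of $J$ is simple. Thus $\Sigma$ and its unit left and right singular vectors $l,r$ are analytic, and we take both vectors to be the first basis vectors at $z=0$. Put $\alpha=l\cdot F$, $\beta=F-\alpha l$ and $K=J^T\beta$. Then

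$$g=\Sigma\alpha r+K,\qquad Jg=\Sigma^2\alpha l+JK,\qquad K\perp r,\quad JK\perp l.\tag{6}$$

From $Jr=\Sigma l$ we obtain $l=(1,Ny+xh)+O(|z|^2)$. Hence $\alpha=F_1+O(|z|^3)$ and

$$\begin{aligned}\beta&=\big(0,\ \tfrac12Q(y,y)-\tfrac12x^2h\big)+O(|z|^3),\\ K&=\big(0,\ \nabla\phi(y)+\tfrac12xN^TQ(y,y)\big)+O(x^2|z|+|z|^4).\end{aligned}\tag{7}$$

These are Taylor expansions, so they can be differentiated. We introduce

$$\sigma=|y|,\quad\theta=\frac y\sigma,\quad t=\frac{\Sigma\alpha}{|K|},\quad p=\sigma t,\quad w=\frac\sigma t,\quad\varepsilon=p+w.\tag{8}$$

The number $t$ is the slope of the gradient relative to the valley. Note that $pw=\sigma^2$ and $|\varepsilon|=|p|+|w|\ge2\sigma$.

We use these variables when $x=\sigma^2X$ with $X$ bounded, $\sigma$ small and $\theta$ near $\theta_*$. There $\alpha/\sigma^2$ and $K/\sigma^3$ are analytic in $(\sigma,X,\theta)$. At $\sigma=0$, the first is $X$ plus a function of $\theta$, and the second is $(0,\nabla\phi(\theta))\ne0$. By the implicit function theorem, $X$ is an analytic function of $(\sigma,p,\theta)$.

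### 2.2. One step

**Lemma 1.** *Near every point with $\sigma=pw=0$ and $\theta=\theta_*$, there are analytic functions $Z,B$ of $(\sigma,p,w,\theta)$ such that a GD step gives $y'=\sigma Z$ and $t'=-B/t$. Consequently*

$$\sigma'=\sigma|Z|,\qquad p'=-wB|Z|,\qquad Bw'=-p|Z|.\tag{9}$$

*(a) As $\varepsilon\to0$ with $pw=\sigma^2$, we have $Z=\theta-\varepsilon w\nabla\phi(\theta)+O(\varepsilon^3)$ and $B=1+O(\varepsilon^2)$. At $\theta=\theta_*$,*
$$B=1+\tfrac12\varepsilon(w+2c\sigma+bp)+O(\varepsilon^3).$$

*(b) If $\sigma=p=0$, then $Z=\theta-\frac{w^2}{1+\lambda w^2}\nabla\phi(\theta)$, where $\lambda$ is analytic in $\theta$ and equals $1$ at $\theta_*$. At $\theta_*$ we have $Z=\vartheta(w)\theta_*$ and $p'=-s(w)$.*

*(c) If $\sigma=w=0$, then $Z=\theta$. At $\theta_*$ we have $B=1+\frac b2p^2-\frac{a_1}4p^3$.*

**Proof.** The quantities $\gamma=K/|K|$, $q=|K|/\sigma^3$, $\lambda=|J\gamma|^2/\sigma^2$ and $\hat\beta=\beta/\sigma^2$ are analytic in $(\sigma,p,\theta)$. At $\sigma=0$, (7) and $J\gamma\perp l$ give

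$$q\gamma=(0,\nabla\phi(\theta)),\qquad\hat\beta=(0,\tfrac12Q(\theta,\theta)),\qquad\lambda=|Q(\theta,\gamma_y)|^2.$$

In particular $q=\frac12$ and $\lambda=1$ at $\theta_*$. By (6) and $\sigma^2+w^2=\varepsilon w$, the stepsize and the step $d=z'-z$ satisfy

$$\eta\sigma^2=\frac{\sigma^2+w^2}{\Sigma^2+\lambda w^2},\qquad d=-\sigma\nu\varepsilon(\sigma r+w\gamma),\qquad\text{where }\nu=\frac q{\Sigma^2+\lambda w^2}.\tag{10}$$

So $Z=\theta-\nu\varepsilon(\sigma r_y+w\gamma_y)$. Since $r_y=O(\sigma)$, all the claims about $Z$ follow. Since $\gamma_x=O(\sigma)$, we have $x'=O(\sigma^2)$. Moreover $K'/\sigma^3$ is analytic and equals $(0,\nabla\phi(Z))\ne0$ at $\sigma=0$.

The derivative of $\alpha$ along $d$ is $\Sigma r\cdot d+\beta\cdot\nabla l[d]$. Taylor's formula therefore gives

$$\alpha'=\alpha(1-\eta\Sigma^2)+\beta\cdot\nabla l[d]+R[d,d],\tag{11}$$

where $R=\int_0^1(1-u)\nabla^2\alpha(z+ud)\,du$ equals $\frac12\nabla^2F_1(0)$ at $\sigma=0$. We insert (10) and use $\sigma^2=pw$ in each of the three terms. This yields $\alpha'=-\sigma^2w\nu\Gamma$, with

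$$\Gamma=\frac{\Sigma^2-\lambda\sigma^2}{\Sigma}+\varepsilon\hat\beta\cdot\nabla l[pr+\sigma\gamma]-\nu\varepsilon^2\big(pR[r,r]+2\sigma R[r,\gamma]+wR[\gamma,\gamma]\big).$$

As $\sigma^2wq=|K|/t$, we obtain $t'=-B/t$ with the analytic function

$$B=\frac{\Sigma'}{\Sigma}\cdot\frac{|K|}{|K'|}\cdot\frac{\Sigma\Gamma}{\Sigma^2+\lambda w^2}.\tag{12}$$

In case (a), $d=O(\sigma\varepsilon^2)$. The first factor in (12) is then $1+O(\varepsilon^3)$, and the other two are $1+O(\varepsilon^2)$. At $\theta_*$ we have $d=-\frac12\sigma\varepsilon(\sigma,w\theta_*)+O(\sigma\varepsilon^3)$, so (7) and the expansion of $l$ give

$$\frac{|K'|}{|K|}=1-\tfrac32\varepsilon w-\tfrac12c\varepsilon\sigma+O(\varepsilon^3),\qquad\frac{\Sigma\Gamma}{\Sigma^2+\lambda w^2}=1-\varepsilon w+\tfrac12\varepsilon(bp+c\sigma)+O(\varepsilon^3).$$

This proves (a). In case (b), at $\theta_*$, we have $|K'|/|K|=\vartheta^3$ and $\Gamma=1-a_2w^3/(4+4w^2)$. Hence $B|Z|=(4+4w^2-a_2w^3)/(2+w^2)^2=s/w$. In case (c), $B=\Gamma$, which has the stated value. □

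### 2.3. Two steps

Let $\theta=\theta_*$ and let $\varepsilon$ be small. By Lemma 1(a), $(\sigma',p',w',\theta')=(\sigma,-w,-p,\theta_*)+O(\varepsilon^3)$. Applying the lemma again and using $t''/t=B'/B$, we obtain

$$\frac{\sigma''}\sigma=1-\frac{\varepsilon^2}2+O(\varepsilon^3),\qquad\frac{t''}t=1+\frac{\varepsilon^2}2H(t)+O(\varepsilon^3),\tag{13}$$

where
$$H(t)=\frac{(1-b)(t^2-1)-4ct}{1+t^2}.$$

Now take $(t,w,\xi)$ as coordinates, where $\xi$ is the projection of $\theta$ onto $\theta_*^\perp$. Then $\sigma=tw$ and $p=t^2w$, and actual points have $tw>0$. By (9), the functions $t''/t$, $w''/w$, $\sigma''/\sigma$ and $\xi''$ are analytic near the line $w=\xi=0$. By Lemma 1(a), they differ there from $1,1,1,\xi$ by $w^2$ times analytic functions.

They are also analytic near each point $(0,w,0)$ with $s(w)D(w)\ne0$. On the line $t=\xi=0$, parts (b) and (c) give

$$w''=\Psi(w),\qquad\frac{\sigma''}\sigma=\vartheta(w),\qquad\xi''=0,\qquad\frac{\partial\xi''}{\partial\xi}=\mathrm{Id}-\frac{2w^2}{2+w^2}L.\tag{14}$$

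## 3. Convergence analysis

This section contains two theorems. The first gives exact rates on open sets in any dimension, and the second treats almost every initial guess in the plane. The index $k$ counts steps, and $j$ counts pairs of steps.

**Theorem 1.** *Let $F$ be analytic of the form (3), and let $\theta_*$ be a valley direction. There is $b_0>0$, depending only on $a_1,a_2,L$, with the following property. If $-b_0<b<1$, there is an open set of initial guesses, with the origin in its closure, for which $z_k\to0$ and:*

1. *if $0<b<1$, then $|z_k|\sim Ck^{-1/(2b)}$ with $C=C(z_0)>0$;*
2. *if $b=0$, then $\log|z_k|\sim-(3k/\kappa^2)^{1/3}$ when $\kappa\ne0$, and $\log|z_k|\sim-\sqrt{k/2}$ when $\kappa=0$;*
3. *if $-b_0<b<0$, then $|z_{k+2}|/|z_k|\to\vartheta(w_*)<1$, where $w_*\neq0$ is a fixed point of $\Psi$.*

**Proof.** Near $(t,w,\xi)=0$, (13) gives $|t''|\le(1-\frac{1-b}4w^2)|t|$. By (14) and the divisibility by $w^2$, we have $|\xi''|\le(1-c_1w^2)|\xi|+Cw^2|t|$ with $c_1>0$. For a small $\delta>0$, the quantity $\rho=|t|+\delta|\xi|$ therefore satisfies

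$$\rho''\le(1-c_0w^2)\rho\tag{15}$$

with $c_0>0$. In the same way, $\sigma''/\sigma=\vartheta(w)+O(w^2\rho)$ and $w''/w=\Psi(w)/w+O(w^2\rho)$. Expanding (5), we get

$$\begin{aligned}\sigma''/\sigma&=1-\tfrac12w^2+O(w^4+w^2\rho),\\ w''/w&=1-\tfrac b2w^2-\tfrac\kappa4w^3-\tfrac{1-b^2}4w^4+O(|w|^5+w^2\rho).\end{aligned}\tag{16}$$

In each case we find a forward invariant region. Its interior points with $tw>0$ form the required open set, on which $|z|\sim\sigma$. In the first two cases $\sigma'/\sigma\to1$, so it suffices to consider even $k=2j$.

*Case 1.* By (16), $(w'')^{-2}=w^{-2}+b+O(|w|+\rho)$. Together with (15), this shows that the region $0<|w|\le w_1$, $\rho\le\rho_1$ is invariant for small $w_1,\rho_1$, and that $w_j^{-2}\asymp j$ in it. By (15), $\rho_j$ then decays at least like a power of $j$. Hence $w_j^{-2}=bj+O(j^{1-\tau})$ for some $\tau>0$, and

$$\log\frac{\sigma_{j+1}}{\sigma_j}=-\frac1{2bj}+O(j^{-1-\tau}).$$

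Summing over $j$ proves the claim.

*Case 2.* Consider the region $0<|w|\le w_1$, $\kappa w\ge0$, $\rho\le|w|^3$. In it,
$$w''/w=1-\tfrac14|\kappa w^3|-\tfrac14w^4+O(w^5).$$
For small $w_1$ we get $|w''|<|w|$ and $(w''/w)^3\ge1-c_0w^2$. So the region is invariant and $w_j\to0$. The increments of $|w_j|^{-3}$ tend to $\frac34|\kappa|$. If $\kappa=0$, those of $w_j^{-4}$ tend to $1$. Both formulas now follow from $\log\sigma_j\sim-\frac12\sum_{i<j}w_i^2$.

*Case 3.* Write $\Psi=w+w^3f(w)$. Uniformly for $|b|\le\frac12$,
$$f(w)=-\tfrac b2-\tfrac\kappa4w-\tfrac{1-b^2}4w^2+O(w^3).$$
For small $w\neq0$ with $\kappa w\ge0$, we thus have $w\,\partial_wf<0$ and $f\le|b|/2-w^2/8$. Since $f(0)>0$, for small $|b|$ there is a zero $w_*$ on this side with $0<|w_*|\le2\sqrt{|b|}$.

The point $(0,w_*,0)$ is fixed by the two-step map. The sets $t=0$ and $t=\xi=0$ are invariant, so the derivative there is block triangular. By (14), its diagonal blocks are

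$$\vartheta(w_*),\qquad1+w_*^3\,\partial_wf(w_*),\qquad\mathrm{Id}-\frac{2w_*^2}{2+w_*^2}L.$$

For small $|b|$ all eigenvalues lie in $(0,1)$, so the fixed point is attracting. In its basin, Lemma 1(b),(c) shows that the ratios $\sigma_{k+1}/\sigma_k$ tend alternately to $\vartheta(w_*)$ and $1$. □

These open sets are thin, so it remains to see whether typical orbits share their rates. We settle this for double roots in the plane. When $b\le0$ we use the following condition, which is open in $(a_1,a_2,b)$.

**(H)** There is a compact interval $I$, with $0$ in its interior, such that $s(w)/w>0$ and $D(w)>0$ on $I$, and $\Psi(I)$ lies in the interior of $I$.

**Theorem 2.** *Let $F$ be analytic of the form (3), with $n=m=2$ and $Q\ne0$. If $b\le0$, assume (H). Then the origin has a neighborhood $U$ such that, for almost every $z_0\in U$, we have $z_k\to0$ and:*

1. *if $b\ge1$, the convergence is R-linear or $|z_k|=k^{-1/2+o(1)}$;*
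2. *if $0\le b<1$, the convergence is R-linear or follows the corresponding law of Theorem 1;*
3. *if $b<0$, the convergence is R-linear.*

**Proof.** Both $\theta=\pm1$ are valley directions, and they have the same $a_1,a_2,b$. There is no variable $\xi$, so $\rho=|t|$.

*Step 1: a Lyapunov function.* In the local coordinates $(\alpha,y)$, (6) and (7) give $|F|^2\asymp\alpha^2+y^4$ and

$$|F|^2=\tfrac14y^4+O(\alpha^2+|y|^5),\qquad|g|\asymp|\alpha|+|y|^3,\qquad g_y=\tfrac12y^3+O(|\alpha||z|+y^4).\tag{17}$$

Since $|g|^2=F\cdot Jg$, the Cauchy–Schwarz inequality gives $\eta|g|^2\le|F|^2$. Thus $|d|^2\le\eta|F|^2$ and $|d|\le|F|^2/|g|=O(|z|)$. By (17) and Young's inequality,

$$(y')^2\le y^2-2\eta yg_y+\eta|F|^2\le y^2+\eta\big(C_1\alpha^2-\tfrac12y^4\big).$$

Put $\bar\alpha=\alpha(1-\eta\Sigma^2)$. From $\eta^2\Sigma^4\alpha^2\le\eta^2|Jg|^2=\eta|g|^2$ we obtain $\bar\alpha^2\le\alpha^2-\eta\Sigma^2\alpha^2+\eta|K|^2$. From $|K|^2=\beta\cdot JK$ we obtain

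$$|\bar\alpha|\le\frac{\Sigma^2|\alpha||K|^2}{\Sigma^4\alpha^2+|JK|^2}\le\frac{|\beta|}2.$$

By (11), $\alpha'=\bar\alpha+O(|\beta||d|+|d|^2)$. Using $\eta\ge\Sigma^{-2}$ and $|K|=O(|z||F|)$, we conclude that $(\alpha')^2\le\alpha^2-\eta\alpha^2+O(|z|)\eta|F|^2$. So $W=y^2+(C_1+1)\alpha^2\asymp|z|^2$ satisfies, near the origin,

$$W'\le W-\tfrac14\eta(\alpha^2+y^4),\qquad\text{and also}\quad\alpha'=O(|z|^2).\tag{18}$$

Let $U$ be a small open sublevel set of $W$. It is invariant, and every orbit in it tends to $0$. Orbits that reach $0$ count as R-linear and are ignored from now on.

*Step 2: the linear alternative.* When $\alpha=O(y^2)$, we have $p=(2+o(1))\alpha/y^2$. Put $T=|t|+1/|t|$, so that $|\varepsilon|=\sigma T$. We agree that $|\varepsilon|=T=\infty$ unless $0<|\alpha|\le y^2$.

Suppose that $W_{k+2}/W_{k-1}\to1$ along a subsequence. For $i=k$ and $i=k+1$, (18) gives $\alpha_i=O(y_i^2)$ and $\eta_i\sigma_i^2\to0$. The formula for $\eta\sigma^2$ in (10), which reads $1/\lambda$ if $\alpha=0$, then forces $w_k,w_{k+1}\to0$. By (9), $p_k\to0$ as well, so $\varepsilon_k\to0$.

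Consequently, $\liminf|\varepsilon_k|>0$ implies R-linear convergence. In the remaining steps we assume $\liminf|\varepsilon_k|=0$.

*Step 3: the case $b\ge1$.* By (13),

$$T''/T=1+\tfrac12\varepsilon^2\big(1-b+O(T^{-1}+|\varepsilon|)\big).$$

Hence there is $T_0$ such that, for small $\varepsilon$, we have $|\varepsilon''|\le(1-\varepsilon^2/4)|\varepsilon|$ if $T\ge T_0$, and $|\varepsilon''|\le2T_0\sigma$ otherwise. Since $\sigma_k\to0$, it follows that $\varepsilon_k\to0$.

Fix $\delta\in(0,1)$. At late indices, $T\sigma^\delta$ decreases over two steps whenever $T$ exceeds a constant depending on $\delta$, and $T''\le 2T$ always. Thus $2\le T=O(\sigma^{-\delta})$. Since $(\sigma'')^{-2}-\sigma^{-2}=(1+o(1))T^2$, we get $j\lesssim\sigma_j^{-2}\lesssim j^{1/(1-\delta)}$. This proves part 1. From now on $b<1$.

*Step 4: orbits with $\limsup T_k<\infty$ form a null set.* On such an orbit the sign of $t$ eventually alternates, and we follow the iterates with $t>0$. The function $H$ has exactly one positive zero $t_+$, at which its derivative is positive. By (13) and $\sigma_j\to0$, we have $\sum\varepsilon_j^2=\infty$. If $t_j$ did not tend to $t_+$, then (13) would drive it monotonically out of every compact subset of $(0,\infty)$. Hence $t_j\to t_+$.

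Put $u=\log w$ and consider the box $|t-t_+|\le\delta$, $u\le\log\delta$. Here $\varepsilon=w(1+t^2)$, and (13) becomes

$$t''=t+\tfrac12\varepsilon^2tH(t)+O(w^3),\qquad u''=u-\tfrac12\varepsilon^2(1+H(t))+O(w^3),$$

with remainders analytic in $(t,w)$. So there are $\mu,C>0$, independent of the small number $\delta$, such that

$$\partial_tt''\ge1+2\mu w^2,\quad|\partial_ut''|\le C\delta w^2,\quad|\partial_tu''|\le Cw^2,\quad0\le\partial_uu''\le1.$$

For two points of the box, put $E=|\Delta t|-(\mu/C)|\Delta u|$, and let $\omega$ be the mean of $w^2$ on the segment joining them. For $\delta\le\mu^2/C^2$, integration along this segment gives $E''\ge(1+\mu\omega)E$. Two distinct points with the same $u$ therefore cannot both remain in the box: we would have $|\Delta t_j|\ge E_0>0$, although both slopes tend to $t_+$. By Fubini's theorem, the closed set of points that remain in the box is null.

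The GD map is analytic on the connected set $U\setminus\{0\}$. Its Jacobian determinant is not identically zero, because that of the two-step map is close to $1$ in the box. Its critical set is thus null, and preimages of null sets are null. Taking all iterated preimages, for both signs of $\theta$, completes this step.

*Step 5: every remaining orbit has a subsequence with $(t,w)\to(0,0)$.* We first find a subsequence with $T\to\infty$ and $\varepsilon\to0$. This is immediate if $T_k\to\infty$. Otherwise $\liminf T_k<\limsup T_k=\infty$. For fixed $M$ and large $k$, $T_k\le M$ implies $T_{k+1}\le2M$ by Lemma 1(a). So $T_k$ visits $[M,2M]$ infinitely often for every large $M$, and a diagonal choice gives the subsequence.

Replacing $k$ by $k+1$ whenever $|t_k|>1$, we obtain $(t,w)\to(0,0)$. If $0<b<1$, the orbit therefore enters the region of Case 1 in Theorem 1, and we are done.

*Step 6: the case $b\le0$.* We follow the iterates of a parity that contains infinitely many terms of this subsequence, starting at a late term. Then $\liminf|w_j|=0$. Fix small $t_1,w_1>0$. There are two kinds of double steps.

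- If $|t|\le t_1$ and $|w|\le w_1$, then (15) and (16) apply.
- If $w\in I$ and $|w|>w_1$, then $t=\sigma/w=o(1)$ as $j\to\infty$, so $w''=\Psi(w)+o(1)$. By (H), $w''$ lies in $I$, has the sign of $w$, and satisfies $|w''|\ge w_2$ for a fixed $w_2>0$. Hence $t''=o(1)$.

By induction, $|t_j|\le t_1$ and $w_j\in I$ for all $j$, and $w_j$ has constant sign.

If $b<0$, steps of the first kind increase $|w|$. So $\inf|w_j|>0$, a contradiction. This proves part 3.

If $b=0$, steps of the first kind multiply $|t|/|w|^3$ by at most $1-w^2/4$. Late steps of the second kind make this ratio smaller than $1$. If there are only finitely many of the second kind, then $\sum w_j^2=\infty$, because $\sigma_j\to0$. In either case $|t_j|\le|w_j|^3$ for all large $j$. If $\kappa w_j<0$, then (16) shows that late steps of the first kind increase $|w|$, again a contradiction. So $\kappa w_j\ge0$, and the orbit enters the region of Case 2 in Theorem 1. □

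**Remark.**

- The acceleration is caused by the inexactness of the stepsize. Consecutive gradients are not quite orthogonal, and (13) records the accumulated defect. For $b<1$ it turns every second gradient towards the valley, and the corresponding stepsizes tend to infinity.
- Exact line search has no such drift in the plane. Consider a nonterminating exact line search sequence that tends to the double root, with $g_0$ parallel to neither axis. Its gradients alternate between two fixed orthogonal directions, so $|g|\asymp|g_x|\asymp|g_y|$. Then (17) gives $|g_k|=O(|z_k|^3)$. The stepsizes are bounded, since the Hessian of $\frac12|F|^2$ tends to $\operatorname{diag}(1,0)$. Hence $|z_{k+1}|\ge|z_k|-C|z_k|^3$, and $|z_k|\gtrsim k^{-1/2}$ for every $b$.

## 4. Examples

In this section we apply the theorems to three systems. All statements concern exact arithmetic.

### 4.1. An example with all four regimes

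We prove the table in Section 1. For (1) we have $a_1=a_2=0$ and $s=4w(1+w^2)/(2+w^2)^2$. For $w\neq0$,
$$0<s/w<1,\qquad |s|<\frac{4|w|}{2+w^2}\le\sqrt2.$$
Since $s\to0$ at infinity, $\sup|s|<\sqrt2$. For $b\ge-1$ it follows that $\inf D>0$ and that $\Psi$ is bounded, so (H) holds on a large interval. This gives the last column. Since (H) is open, that conclusion persists under small changes of the quadratic terms and arbitrary analytic changes of the higher-order terms.

Let $b\ge0$. Almost every orbit has $x_ky_k\ne0$ for all $k$. By the proof of Theorem 2, it suffices to show that $\liminf|\varepsilon_k|=0$ on such an orbit. The iteration is

$$x'=x\big(1-\eta(1+bG)\big),\qquad y'=y(1-\eta G).$$

By symmetry $\alpha$ is odd in $x$, so $\alpha=x(1+O(|z|))$. If $|x|\ge y^2$, then $\eta=1+o(1)$. Otherwise (10) gives $\eta G\le\frac12+o(1)$. Hence $\frac13\le y'/y\le1$. By (18), $\chi=|x|/y^2$ satisfies $\chi'\le C(1+|x|\chi)$, so $\chi_k$ and $p_k$ are bounded.

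If $|w|\ge1$, then $\eta\asymp y^{-2}$. Since $|w|\asymp y^4/|x|$, this gives $w'=O(y^2w)$. Thus $|w_k|\le1$ infinitely often, and $(p_k,w_k)$ has a limit point with $pw=0$.

By Lemma 1, a limit point $(p,0)$ produces the limit point $(0,-p/(1+bp^2/2))$. A limit point $(0,w)$ produces $(0,\Psi(w))$. Since $0<\Psi(w)/w<1$ for $w\ne0$, the iterates of $\Psi$ tend to $0$. So $(0,0)$ is a limit point, as required.

The table also holds for $F=(x,\frac12(|y|^2+b|x|^2))$ with vectors $x,y$ of any positive dimensions. Indeed, each orbit stays in the plane spanned by $(x_0,0)$ and $(0,y_0)$, where the iteration is the one above.

### 4.2. An example with a curved valley

The quartic Rosenbrock function used in [3,4] is, up to an isometry, $|F|^2$ for $F=(\sqrt{10}(x+y^2),\ y^2)$. Here $b=a_1=0$, $a_2=\sqrt{10}$ and $\Psi=s$. We have $0<s(w)<w$ on $(0,1]$, while $s$ is negative and bounded on $(-\infty,0)$. So (H) holds with $I=[-M,1]$ for large $M$.

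Almost every nearby orbit therefore converges R-linearly or satisfies $\log|z_k|\sim-(3k/10)^{1/3}$. The second behavior occurs on an open set by Theorem 1, and so does the first. Indeed, $\Psi$ fixes $w_*=-\sqrt{10}$ with derivative $11/36$, and the argument of Case 3 gives $|z_{k+2}|/|z_k|\to6/11$. The linear alternative in Theorem 2 thus cannot be omitted.

### 4.3. A square system in any dimension

Let $F_1=x$ and $F_{i+1}=\frac12(y_i^2+\tau x^2)$ for $i=1,\dots,n-1$. The vector $\theta_*=(1,\dots,1)/\sqrt{n-1}$ is a nondegenerate minimizer of $\phi=\frac18\sum y_i^4$ on the sphere, and $b=(n-1)\tau$. For $0<\tau<1/(n-1)$, Theorem 1 gives an open set on which

$$|z_k|\sim Ck^{-1/(2(n-1)\tau)}.$$

Every exponent greater than $\frac12$ therefore occurs in every dimension $n\ge2$.

## 5. Conclusions

At a singular zero with a rank-one Jacobian, the speed of the explicit GD method is not determined by the growth of the residual. Along a valley direction, it depends on the ratio $b$ between the second derivatives across and along the valley. As $b$ decreases from $1$ to slightly below $0$, the rate on an open set passes through every power faster than $k^{-1/2}$, then a stretched exponential, and then becomes linear. For planar double roots we have classified almost every nearby orbit, assuming (H) when $b\le0$. The corresponding classification remains open when (H) fails and for general systems in higher dimensions.
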